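# Confidence Bands in Logistic and Poisson Regression with Proportionally Many Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider logistic or Poisson regression with $n$ i.i.d. observations and $q$ coefficients. The covariate vector is sub-Gaussian and the linear predictor has a bounded second moment. Otherwise the covariate distribution and the coefficients are arbitrary and unknown. When $q/n$ stays below a small constant depending on these bounds, we construct a polynomial-time estimator for which every linear contrast is root-$n$ consistent and asymptotically normal about its true value, with a consistent variance estimate. The tube formula then gives asymptotically valid simultaneous confidence bands along curves of bounded length. The variance attains the Fisher information bound when $q=o(n)$. For logistic regression with Gaussian covariates, no estimator attains this bound uniformly when $q$ is proportional to $n$. The construction inverts an estimating equation to order $\log n$, never using an observation twice in one term. The main step is a proof that the resulting tree-indexed terms are nearly orthogonal.

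*Key words and phrases.* Tube formula, simultaneous confidence bands, bias correction, proportional asymptotics, U-statistics.

## 1. Introduction

A response curve fitted by logistic or Poisson regression is often adjusted for many other covariates. A simultaneous confidence region (SCR) for such a curve needs a center with negligible bias, a Gaussian limit and an estimate of its covariance. Given these, the tube formula supplies a critical value [Naiman (1986), Sun and Loader (1994)].

Sun, Loader and McCormick (2000) developed such regions for a fixed number $q$ of coefficients. They expanded the solution of the likelihood equation and used its low order terms to correct the band. When $q$ grows, the bias term in their equation (13) can be as large as $q/\sqrt n$ standard errors. When $q$ is proportional to $n$, the terms of the expansion no longer decrease in powers of $n$.

Later work follows two lines. The first allows general distributions but requires $q/n\to0$. The condition $q^2/n\to0$ appears in Portnoy (1988). Lin, Su, Mou, Ding and Wainwright (2024) reach $q^{3/2}/n\to0$, up to logarithms, with the jackknife. For related functionals, high order corrections reach $q=n^{1-\epsilon}$ [Koltchinskii (2022)] and $q\log^2n=o(n)$ [Chang and Kuchibhotla (2026)].

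The second line allows $q$ proportional to $n$, but needs Gaussian covariates or conditions under which they behave as if Gaussian [Sur and Candès (2019), Zhao, Sur and Candès (2022), Bellec (2022), Chen, Liu and Mukherjee (2024)]. Rotational symmetry then makes the bias a multiple of the coefficient vector. Without that symmetry its direction is unknown as well.

This paper treats proportional dimension and general sub-Gaussian covariates together, for $q/n$ below a small constant and a bounded signal. We assume no sparsity, no independence among covariates and no knowledge of their covariance. To our knowledge, no root-$n$ consistent estimator of a single coefficient was previously available under these assumptions.

Section 2 gives the model, the estimator and the band, and is all that is needed to compute them. Section 3 develops the tree expansion and its main bound. Section 4 states the normal approximation, the coverage theorem and the lower bound. Examples are in Section 5, and Section 6 discusses related methods and limitations. Proofs are in the Appendix.

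## 2. Model and simultaneous confidence regions

**Model.** The observations $O_i=(z_i,Y_i)$, $i\le n$, are i.i.d. with law $P$, and $z_i\in\mathbb R^q$. Given $z$, the response has mean $g(z^T\beta)$. It is either Bernoulli with $g(\eta)=e^\eta/(1+e^\eta)$ or Poisson with $g(\eta)=e^\eta$. We assume that $\Sigma=Ezz^T$ is nonsingular and that, for some constant $L$,

$$
E\exp\Big\{\frac{(v^Tz)^2}{L^2\,v^T\Sigma v}\Big\}\le2\quad\text{for all }v\ne0,\qquad \beta^T\Sigma\beta\le L^2. \tag{1}
$$

The covariates need not be centered, so an intercept is allowed. Write

$$
\mathcal I=E\{g'(z^T\beta)zz^T\},\qquad \bar q=\max(q,\sqrt n),\qquad h=\bar q/n .
$$

Our procedure uses neither $\Sigma$ nor $L$, and is equivariant under invertible linear maps of $z$. All statements are therefore made in coordinates where $\Sigma$ is the identity. Constants $C$ depend only on $L$ unless otherwise indicated.

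**The estimator.** Set aside two pilot blocks, each of $n_0=\lceil n\sqrt h\rceil$ observations. Let $b$ be the maximum likelihood estimator from the first block. Let $\hat H$ be the average of $\min\{g'(z_i^Tb),h^{-1/8}\}z_iz_i^T$ over the second. Define

$$
\psi(\delta;O)=z\{a-we^{z^T\delta}\},\qquad
(a,w)=\begin{cases}\big(Y\{1-g(z^Tb)\},\ (1-Y)g(z^Tb)\big),&\text{logistic},\\ \big(Y,\ e^{z^Tb}\big),&\text{Poisson}.\end{cases}
$$

At $\delta^*=\beta-b$,

$$
\psi(\delta^*;O)=z\,\omega(z)\{Y-g(z^T\beta)\}, \tag{2}
$$

where $\omega=\{1-g(z^Tb)\}/\{1-g(z^T\beta)\}$ in the logistic case and $\omega=1$ in the Poisson case. Thus $\psi$ is an unbiased estimating function. Unlike the logistic score, it is entire in $\delta$.

Let $K=\lceil\log n\rceil$ and $G=2K$. Divide the remaining observations into $G$ folds of equal size $M$, discarding fewer than $G$ of them. Put $N=GM$, and let $P_j$ be the empirical distribution of fold $j$. For sets $A$ of folds, define recursively $\delta_\emptyset=0$, $e_\emptyset=1$ and

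$$
\begin{aligned}
\delta_A&=\sum_{j\in A}\Big[\delta_{A\setminus j}+\hat H^{-1}\int z\{a1_{A=\{j\}}-w\,e_{A\setminus j}(z)\}\,dP_j\Big],\\
e_A(z)&=\sum_{B\subset A,\ B\ni\min A}(z^T\delta_B)\,e_{A\setminus B}(z).
\end{aligned} \tag{3}
$$

With $(G)_k=G!/(G-k)!$, the estimators of $\beta$ and of the covariance are

$$
\begin{aligned}
\tilde\beta&=b+\sum_{|A|\le K}\frac{\delta_A}{(G)_{|A|}},\\
\hat V&=n(\tilde\beta-b)(\tilde\beta-b)^T-n\sum_{\substack{|A|,|B|\le K\\A\cap B=\emptyset}}\frac{\delta_A\delta_B^T}{(G)_{|A|+|B|}}.
\end{aligned} \tag{4}
$$

If $b$ does not exist or $\hat H$ is singular, set both to zero. After the pilot fit the computation takes $O(3^Gnq+nq^2)$ operations, and $3^G=O(n^{2.2})$.

**The confidence region.** Let $z(x)$, $0\le x\le1$, be a nonrandom, nonvanishing $C^1$ curve of covariate values with derivative $\dot z(x)$, and put $\eta(x)=z(x)^T\beta$. For a symmetric matrix $V$, define

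$$
\kappa(V)=\int_0^1\frac{\{(z^TVz)(\dot z^TV\dot z)-(z^TV\dot z)^2\}_+^{1/2}}{z^TVz}\,dx .
$$

For fixed $0<\alpha<1$, let $c(V)$ be the positive solution of the tube equation

$$
\alpha=\frac{\kappa(V)}{\pi}e^{-c^2/2}+2\{1-\Phi(c)\}. \tag{5}
$$

The SCR for $\eta$ is

$$
z(x)^T\tilde\beta\ \pm\ c(\hat V)\{z(x)^T\hat Vz(x)/n\}^{1/2},\qquad 0\le x\le1. \tag{6}
$$

It is taken to be the whole line unless $z(x)^T\hat Vz(x)>0$ for all $x$. Applying $g$ gives the SCR for the mean response.

## 3. Tree expansions

The leading bias of the maximum likelihood estimator comes from terms in which one observation is multiplied by itself. Recursion (3) inverts the estimating equation while omitting every term that uses a fold twice. Our bound on the remaining bias falls by a constant factor at each order, which is why $\log n$ orders are kept. The difficulty is to control their variance.

Lemma A.1 gives an event $\mathcal E$, determined by the pilot blocks and of probability at least $1-Cn^{-1/2}$, on which

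$$
|b-\beta|\le Ch^{1/4},\qquad \|\hat H-\mathcal I\|\le Ch^{1/8}. \tag{7}
$$

*In Propositions 3.1 and 3.2 and Theorems 4.1 and 4.2, probabilities and expectations are conditional on a pilot outcome in $\mathcal E$.*

**Trees and their values.** For a measure $Q$, put $\phi_Q(\delta)=\int\{\delta+\hat H^{-1}\psi(\delta;O)\}\,dQ$. For complex $t$, let $d(t)$ be the small solution of $d=t\phi_P(d)$, and set

$$
\Gamma=\{\mathrm{Id}-t\phi_P'(d(t))\}^{-1}\hat H^{-1},\qquad \rho_m(O)=a1_{m=0}-we^{z^Td(t)}.
$$

A *tree on a label set $I$* is a rooted tree with unordered children. It has one black vertex for each label, and may also have unlabelled white vertices, each with at least two children. There are thus fewer than $|I|$ white vertices.

Attach an observation $O_j$ to the black vertex $j$. If the root of $T$ has subtrees $T_1,\dots,T_m$, define

$$
U_T(t)=\begin{cases}\Gamma z_j\rho_m(O_j)\prod_{k}z_j^TU_{T_k}(t),&\text{if the root is black with label }j,\\[2pt] t\,\Gamma\int z\rho_m(O)\prod_{k}z^TU_{T_k}(t)\,dP(O),&\text{if the root is white}.\end{cases}
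$$

With $\Delta_j=P_j-P$, put $D_\emptyset(t)=d(t)$ and

$$
D_I(t)=\sum_{T\text{ on }I}\int U_T(t)\prod_{j\in I}\Delta_j(dO_j).
$$

Let $D_I^K$ be the sum of the Taylor coefficients of $D_I$ at $t=0$ of degree at most $K-|I|$. It is zero when $|I|>K$.

**Proposition 3.1 (Tree expansion).** *Under (1), if $h$ is sufficiently small, $d$ and $\Gamma$ are holomorphic on $|t|<4$, with $|d|\le1$ and $\|\Gamma\|\le C$. At $t=1$, $d=\delta^*$ and $\Gamma=H^{-1}$, where $H=E\{\omega g'(z^T\beta)zz^T\}$. Both formulas in (4) remain true when every $\delta_A$ is replaced by $D_A^K$.*

**Near orthogonality.** The number of trees with $l$ labels is $l!$ up to an exponential factor. Adding them by the triangle inequality bounds the order-$l$ contribution to $n\operatorname{var}(v^T\tilde\beta)$ by $l!\,C^lh^{l-1}$. For $l\asymp\log n$, this is useful only when $h\log n$ is small. The next result removes the factor $l!$ from that bound.

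A *forest* $F=(T_1,\dots,T_r)$ is a list of trees whose label sets partition $\{1,\dots,l\}$. Fix unit vectors $v_k$ and complex numbers $|t_k|\le3$, and put $f_F=\prod_{k\le r}v_k^TU_{T_k}(t_k)$. This is a function of i.i.d. observations $O_1,\dots,O_l$.

**Proposition 3.2.** *Under the conditions of Proposition 3.1, for $r\in\{1,2\}$ and $r\le l\le G$,*

$$
\sum_{F,F'}\big|E\,f_F\overline{f_{F'}}\big|\le C^l\,l!\,\bar q^{\,l-r}.
$$

The proof divides pairs of forests according to how many edges they share. Few forests share almost all edges with a given one. For the other pairs, many edges occur only once, and integrating over suitably chosen ones gains a power of $\bar q$ for each.

## 4. Approximations and coverage

Let $V=n\operatorname{cov}(\tilde\beta)$.

**Theorem 4.1.** *For each $L$ there is $h_0>0$ such that the following hold under (1) when $h\le h_0$.*

(i) *$|E\tilde\beta-\beta|\le C/n$ and $\|V-\mathcal I^{-1}\|\le C\sqrt h$.*

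(ii) *As $n\to\infty$,*
$$
\sup_{|v|=1}\sup_y\Big|\operatorname{pr}\Big\{\frac{\sqrt n\,v^T(\tilde\beta-\beta)}{(v^TVv)^{1/2}}\le y\Big\}-\Phi(y)\Big|\to0 .
$$

(iii) *As $n\to\infty$, $\ \sup_{|v|=|v'|=1}E|v^T(\hat V-V)v'|\to0$.*

*The limits are uniform over $q$, $P$ and pilot outcomes in $\mathcal E$.*

Parts (ii) and (iii) do not require $h\to0$. They allow the tube formula to be used in proportional dimension.

**Theorem 4.2.** *Assume (1) and $h\le h_0$, and let the spherical curve $z(x)/|z(x)|$ have length at most $L$. Put $W(x)=z(x)^TZ/\{z(x)^TVz(x)\}^{1/2}$ with $Z\sim N(0,V)$. Then, with the same uniformity,*

$$
\operatorname{pr}\{\text{(6) covers }\eta(x)\text{ for all }x\}=\operatorname{pr}\Big\{\sup_x|W(x)|\le c(V)\Big\}+o(1)\ \ge\ 1-\alpha-o(1).
$$

*Uniformly in $x$, the width of (6) is $1+O(\sqrt h)+o_p(1)$ times the width obtained with the true $\mathcal I^{-1}$ in place of $\hat V$. The implied constant depends on $L$ and $\alpha$.*

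Since $\operatorname{pr}(\mathcal E)\to1$, the unconditional coverage is also at least $1-\alpha-o(1)$. If $q=o(n)$, every contrast has the classical limit, with variance given by $\mathcal I^{-1}$. That range cannot be enlarged.

**Proposition 4.3.** *Consider logistic regression with standard normal covariates and $\epsilon n\le q\le n$, where $\epsilon>0$ is fixed. There is no estimator $\hat\theta$ of $\beta_1$ such that $\sqrt n(\hat\theta-\beta_1)/\{(\mathcal I^{-1})_{11}\}^{1/2}$ converges in distribution to $N(0,1)$ uniformly over $|\beta|\le2$.*

## 5. Examples

**Example 1 (Discrete covariates).** Let $z$ be an invertible linear image of an intercept and independent binary variables, with success probabilities bounded away from 0 and 1. The first condition in (1) holds with $L$ free of $q$. The signal may be carried by a few of these variables, so $z^T\beta$ can be far from normal.

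**Example 2 (Heterogeneous populations).** The same condition holds for Gaussian mixtures with arbitrary means and nonsingular covariances, if the mixing weights are bounded below. It also holds for a Gaussian vector multiplied by an independent scale factor bounded above and below.

**Example 3 (Polynomial curves).** Suppose the coordinates of $z(x)$ are polynomials of degree at most $m$, as for a dose–response curve at a fixed profile of the other covariates. Almost every hyperplane through the origin meets the curve at most $m$ times. By Crofton's formula its spherical length is at most $\pi m$, whatever $q$ and $\Sigma$ may be.

## 6. Discussion and concluding remarks

Several ingredients have precedents. Correcting a pilot by U-statistics is the method of higher order influence functions [Robins, Li, Tchetgen and van der Vaart (2008)]; see also Bonhomme, Jochmans and Weidner (2024). Chang and Kuchibhotla (2026) carry such corrections to order $\log n$, and theirs is the closest construction. Exponential estimating functions for logistic regression are familiar from measurement error problems [Huang and Wang (2001)].

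The recursion over sets of folds is a form of color coding [Alon, Yuster and Zwick (1995)], which Mao, Wu, Xu and Yu (2024) used for tree statistics. Gaussian limits of tree sums for matrices with independent entries appear in Bayati, Lelarge and Montanari (2015) and Jones and Pesenti (2024). Proposition 3.2 supplies a bound at growing order with no independence within a covariate vector.

The Gaussian theory cited in Section 1 covers a much wider range of $q/n$ and has explicit constants. Our proof gives a very small $h_0$, and we make no claim about numerical performance. The largest admissible $h_0$ remains open, as do bands of growing length. Condition (1) also excludes designs made of indicators of many small groups.

## APPENDIX: PROOFS

Throughout, $h\le h_0$ with $h_0$ small, which also forces $n$ to be large. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_F$ for the Frobenius norm. For $p\ge2$, a complex vector $u$ and a complex random variable $R$, sub-Gaussianity and $\Sigma=\mathrm{Id}$ give

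$$
\|u^Tz\|_p\le C\sqrt p\,|u|,\qquad \big\||z|\big\|_p\le C(\sqrt q+\sqrt p),\qquad |E(Rz)|\le\|R\|_2. \tag{A.1}
$$

See Vershynin (2018) for the standard concentration facts used here. Let $z'$ be an independent copy of $z$. Diagonalization and the first bound in (A.1) give, for Hermitian $\Omega\ge0$ and any matrix $B$,

$$
\|z^T\Omega z\|_p\le Cp\operatorname{tr}\Omega,\qquad \|z^TBz'\|_p\le Cp\|B\|_F. \tag{A.2}
$$

**Lemma A.1.** *The eigenvalues of $\mathcal I$ lie in $[1/C,C]$, and (7) holds with probability at least $1-Cn^{-1/2}$.*

*Proof.* By the Paley–Zygmund inequality, the sets $\{|v^Tz|\ge1/2,\ |u^Tz|\le C\}$, with $|v|=1$ and $|u|\le L+1$, have probabilities bounded below. This gives the lower bound on $\mathcal I$. Hölder's inequality gives the upper bound.

These sets form a class of VC dimension $O(q)$, and $q/n_0\le\sqrt h$. Hence their empirical frequencies in the first block are also bounded below, except with probability $e^{-n_0/C}$. The average log-likelihood is then $1/C$-strongly concave within distance 1 of $\beta$.

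Its gradient $s$ at $\beta$ satisfies
$$
E|s|^2\le Cq/n_0,\qquad \operatorname{var}|s|^2\le C(q^2/n_0^3+q/n_0^2).
$$
By Chebyshev's inequality, $|s|^2\le C\bar q/n_0\le C\sqrt h$ except with probability $C/\bar q$. Concavity shows that $b$ exists and $|b-\beta|\le C|s|$.

Given $b$, Bernstein's inequality on a net of the sphere yields
$$
\|\hat H-E\hat H\|\le Ch^{-1/8}(\bar q/n_0)^{1/2}\le Ch^{1/8},
$$
except with probability $2e^{-\bar q}$. Removing the truncation changes $E\hat H$ by at most $Ch^{1/8}$. Replacing $b$ by $\beta$ changes it by at most $Ch^{1/4}$. ∎

**Proof of Proposition 3.1.** Let $\Psi(\delta)=E\psi(\delta;O)$, an entire function. We have $\Psi(\delta^*)=0$ and
$$
-\Psi'(\delta)=E\{\omega g'(z^T\beta)e^{z^T(\delta-\delta^*)}zz^T\},\qquad |\log\omega|\le|z^T\delta^*|.
$$
By (7), $\|\phi_P'(\delta)\|\le C(|\delta|+h^{1/8})$ for complex $|\delta|\le1$.

Choose a small constant $r_0\le1$, and then $h_0$, so that $\|\phi_P'\|\le1/8$ and $|\phi_P|\le r_0/4$ on the ball $|\delta|\le r_0$. This is possible because $\phi_P(\delta^*)=\delta^*$. For $|t|<4$, the map $t\phi_P$ is a contraction of this ball with factor $1/2$. The assertions about $d$ and $\Gamma$ follow. All fixed moments of $\rho_m$ are bounded, uniformly in $t$ and $m$.

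For $Q$ near zero in the span of $P,P_1,\dots,P_G$, the equation $\delta=\phi_Q(\delta)$ has an analytic solution
$$
\delta(Q)=\sum_{k\ge1}\delta_k(Q,\dots,Q)/k!,
$$
with $\delta_k$ symmetric and multilinear. Take $Q=\sum s_jP_j$ and compare coefficients of $\prod_{j\in A}s_j$. This gives (3), with $e_A(z)$ the corresponding coefficient of $e^{z^T\delta(Q)}$. Thus $\delta_A=\delta_{|A|}(P_j:j\in A)$.

Next take $Q=tP+\sum s_j\Delta_j$, and let $D_I$ denote the coefficient of $\prod_{j\in I}s_j$. Each $\Delta_j$ has total mass zero. Comparing coefficients gives, for $I\neq\emptyset$,
$$
D_I=t\Gamma\sum_{\pi\vdash I,\ |\pi|\ge2}\int z\rho_{|\pi|}\prod_{B\in\pi}z^TD_B\,dP
+\Gamma\sum_{j\in I}\sum_{\pi\vdash I\setminus j}\int z\rho_{|\pi|}\prod_{B\in\pi}z^TD_B\,d\Delta_j,
$$
where $\pi$ runs over set partitions. This is the recursion for the tree sum, so the two definitions of $D_I$ agree. In particular, the coefficient of $t^m$ in $D_I$ is $\delta_{|I|+m}(\Delta_I,P^m)/m!$. Here the arguments are the $\Delta_j$, $j\in I$, and $m$ copies of $P$.

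Substitute $P_j=P+\Delta_j$ in (4). A set $I$ of size $l$ has $(G-l)_m/m!$ supersets of size $l+m$, and $(G)_{l+m}=(G)_l(G-l)_m$. This proves the first identity. Two disjoint sets of total size $l$ can be enlarged disjointly by $m$ and $m'$ elements in $(G-l)_{m+m'}/(m!\,m'!)$ ways. This proves the second. ∎

Let $\operatorname{pl}(T)$ be the product, over the vertices of $T$, of the factorial of the number of children. It counts the plane orderings of $T$. Define $\operatorname{pl}(F)$ likewise. There are at most $4^s$ plane trees with $s$ vertices, and $2^s$ colorings of each. Hence, for $r\le2$,

$$
\sum_F\operatorname{pl}(F)\le C^l\,l!. \tag{A.3}
$$

**Lemma A.2.** *Let $T$ have $l$ black and $\nu$ white vertices. Put $\nu^*=\nu-1$ if the root is white with exactly two children, and $\nu^*=\nu$ otherwise. Then $\Omega_T=EU_TU_T^*$ satisfies*
$$
\|\Omega_T\|\le C^l\operatorname{pl}(T)\,\bar q^{\,l-1-\nu^*/4},\qquad
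\|\Omega_T\|_F\le C^l\operatorname{pl}(T)\,\bar q^{\,l-1/2-\nu/4}.
$$

*Proof.* The values of the $m$ subtrees of the root are independent. Let $\Omega_1,\dots,\Omega_m$ be their second moment matrices, and put $\Pi=C^{m+1}m!\prod_k\|\Omega_k\|_F$.

If the root is black and $|v|=1$, then
$$
v^*\Omega_Tv=E\Big\{|v^*\Gamma z|^2|\rho_m|^2\prod_kz^T\Omega_kz\Big\}.
$$
Apply Hölder's inequality with exponent $2m$ on each factor of the product. By (A.2) and $\operatorname{tr}\Omega_k\le\sqrt q\|\Omega_k\|_F$,
$$
\|\Omega_T\|\le\bar q^{\,m/2}\Pi,\qquad \|\Omega_T\|_F\le\bar q^{\,(m+1)/2}\Pi.
$$

If the root is white, then
$$
\Omega_T=|t|^2\,\Gamma\,E\Big\{zz'^T\rho_m(O)\overline{\rho_m(O')}\prod_kz^T\Omega_kz'\Big\}\Gamma^* .
$$
Hölder's inequality and the second part of (A.2) give $\|\Omega_T\|\le\Pi$ and $\operatorname{tr}\Omega_T\le\sqrt q\,\Pi$. Therefore $\|\Omega_T\|_F\le\bar q^{1/4}\Pi$.

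Now use induction. The subtrees contain $l-1$ black vertices in the first case. In the second they contain $l$, and $m\ge2$. This gives the stated powers of $\bar q$. The constants multiply to $C^l$, since there are fewer than $2l$ vertices. ∎

**Lemma A.3.** *Take a multigraph on $s\le\bar q$ vertices whose $e$ edges can be divided into $k$ forests. Attach i.i.d. observations to its vertices, and let*
$$
\Lambda=\prod_i\zeta_i(O_i)\prod_{\text{edges }ij}z_i^TB_{ij}z_j,\qquad \|\zeta_i\|_4\le C_0,\quad\|B_{ij}\|\le C_0 ,
$$
*where parallel edges may carry different matrices. Let $\mathcal A,\mathcal B$ be disjoint vertex sets. Suppose no edge lies within $\mathcal A$, and each vertex of $\mathcal A$ has exactly one edge to $\mathcal B$, counting multiplicity. Then, with $C$ depending also on $k$ and $C_0$,*
$$
|E\Lambda|\le C^s\,\bar q^{\,e/2}\,(s/\bar q)^{|\mathcal A|/2}.
$$

*Proof.* For fixed $p$ and $m\le\bar q$, (A.1) and the Cauchy–Schwarz inequality give
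$$
E|u^Tz|^p|z|^{pm}\le C_p^{m+1}|u|^p\bar q^{\,pm/2}.
$$
Integrate a forest from its leaves upward using this bound. If the forest has $e_1$ edges, the product of its edge factors has $L^p$ norm at most $C_p^s\bar q^{\,e_1/2}$. The vertex factors are independent, so Hölder's inequality gives

$$
\|\Lambda\|_2\le C^s\bar q^{\,e/2}. \tag{A.4}
$$

For $i\in\mathcal A$, let $i'$ be its neighbor in $\mathcal B$. Let $R_i$ be the product of $\zeta_i$ and the other edge factors at $i$. The observations in $\mathcal A$ can be integrated out separately. Integrating $O_i$ leaves $u_i^Tz_{i'}$, where $|u_i|^2\le CE_i|R_i|^2$ by (A.1). The vector $u_i$ depends only on vertices outside $\mathcal A\cup\mathcal B$.

Let $\Lambda_0$ collect the factors not involving $\mathcal A$, and put $\hat u_i=u_i/|u_i|$, with $0/0=0$. Then
$$
|E\Lambda|^2\le E\Big(|\Lambda_0|^2\prod_{i\in\mathcal A}|u_i|^2\Big)\;E\prod_{i\in\mathcal A}|\hat u_i^Tz_{i'}|^2 .
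$$
The first factor is at most $C^s\bar q^{\,e-|\mathcal A|}$, by (A.4) for the graph with the edges $ii'$ deleted. For the second, condition on the vertices outside $\mathcal A\cup\mathcal B$. Hölder's inequality and (A.1) bound it by $(Cs)^{|\mathcal A|}$. ∎

**Proof of Proposition 3.2.** The trees of a forest have independent values. If $F$ has $\nu$ white vertices, Lemma A.2 gives

$$
\|f_F\|_2^2\le C^l\operatorname{pl}(F)\,\bar q^{\,l-r-(\nu-2)_+/4}. \tag{A.5}
$$

For $l$ below any fixed constant, the result follows from the Cauchy–Schwarz inequality. So let $l$ be large, and put $\lambda=\log l$. Since $l\le G$, we have $\log\bar q\ge(l-2)/4$. Consequently

$$
3l\le\sqrt{\bar q},\qquad l!\,\bar q^{-l/(16\lambda^4)}\le1. \tag{A.6}
$$

For a pair $F,F'$, form a multigraph by identifying equally labelled black vertices and keeping all white vertices distinct. Then $Ef_F\overline{f_{F'}}$ has the form $E\Lambda$ of Lemma A.3. Call an edge *simple* if no other edge has the same endpoints. There are three cases.

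*Case 1: one of the forests has at least $l/\lambda^4$ white vertices.* By (A.3) and (A.5), these pairs contribute at most
$$
C^l(l!)^2\,\bar q^{\,l-r-l/(16\lambda^4)}.
$$
By (A.6), this is within the required bound.

*Case 2: there are at most $l/\lambda$ simple edges.* Given $F$, the forest $F'$ is determined by its number of white vertices, its roots, the edges it shares with $F$, and at most $l/\lambda$ further edges. The number of choices is at most
$$
l\,(2l)^2\,2^{2l}\,(4l^2+1)^{l/\lambda}\le C^l.
$$
The relation between $F$ and $F'$ is symmetric. These pairs therefore contribute at most $C^l\sum_F\|f_F\|_2^2$, which is within the required bound by (A.3) and (A.5).

*Case 3: all other pairs.* The multigraph has at most $3l$ vertices and $4l$ edges. It has more than $l/\lambda$ simple edges. They lie in two forests, so they touch at least $l/(2\lambda)$ vertices. At most $l/(4\lambda)$ vertices have degree above $32\lambda$. Hence at least $l/(4\lambda)$ vertices $i$ have degree at most $32\lambda$ and lie on a simple edge. Choose one such edge $ii'$ for each of them.

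Independently assign every vertex to $\mathcal A_0$ with probability $p=1/(128\lambda)$, to $\mathcal B$ with probability $p$, and otherwise to neither. Put one of the above vertices $i$ in $\mathcal A$ if $i\in\mathcal A_0$, $i'\in\mathcal B$, and all its other neighbors are in neither set. This has probability at least $p^2/2$. Some assignment therefore has $|\mathcal A|\ge l/(C\lambda^3)$, and it satisfies the hypotheses of Lemma A.3.

Both forests have fewer than $l/\lambda^4$ white vertices, so $e/2\le l-r+l/\lambda^4$. For large $l$, Lemma A.3 and (A.6) give
$$
|Ef_F\overline{f_{F'}}|\le C^l\bar q^{\,l-r+l/\lambda^4-|\mathcal A|/4}\le C^l\bar q^{\,l-r-l/\lambda^4}.
$$
There are at most $C^l(l!)^2$ pairs, and (A.6) completes the proof. ∎

**Proof of Theorem 4.1.** *Bounds at each order.* For unit vectors $v,v'$ and $l,l'\ge1$, put
$$
S_l(v)=\sqrt n\sum_{|I|=l}\frac{v^TD_I^K}{(G)_l},\qquad
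R_{ll'}=n\sum_{\substack{|I|=l,\ |J|=l'\\I\cap J=\emptyset}}\frac{(v^TD_I^K)(v'^TD_J^K)}{(G)_{l+l'}} .
$$
By Proposition 3.1,

$$
\sqrt n\,v^T(\tilde\beta-b-D_\emptyset^K)=\sum_{l\ge1}S_l(v),\qquad
v^T\hat Vv'=\sum_{l,l'\ge1}\{S_l(v)S_{l'}(v')-R_{ll'}\}. \tag{A.7}
$$

In the second formula, the terms with an empty set have cancelled.

Let $f$ be a symmetric kernel of $l$ observations, with canonical part $f^c=\prod_i(1-E_i)f$. Then $\int f\prod_{j\in I}d\Delta_j$ is the average of $f^c$ over the $M^l$ choices of one observation from each fold in $I$. Terms with different sets of observations are orthogonal. As $(G)_l\ge(G/3)^l$,
$$
E\Big|\frac1{(G)_l}\sum_{|I|=l}\int f\prod_{j\in I}d\Delta_j\Big|^2\le\frac{(3/N)^l}{l!}\|f\|_2^2 .
$$

By Cauchy's formula, the $m$th Taylor coefficient of a kernel has $L^2$ norm at most $3^{-m}$ times its largest $L^2$ norm on $|t|=3$. For $R_{ll'}$, apply this in $t_1$ and $t_2$ separately. Proposition 3.2 bounds a sum of absolute values, so it also applies to forests with prescribed tree sizes. Since $N\ge n(1-C\sqrt h)$, we obtain

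$$
ES_l(v)^2\le C(Ch)^{l-1},\qquad ER_{ll'}^2\le C(Ch)^{l+l'-2}. \tag{A.8}
$$

Choose $h_0$ so that $Ch\le1/4$. At fixed orders, replacing $D_I^K$ by $D_I(1)$ changes these variables by $O(3^{-K})$ in $L^2$.

*Proof of (i).* The $S_l$ are centered and orthogonal. The bias is therefore $D_\emptyset^K-d(1)$, whose norm is at most $C3^{-K}\le C/n$. The orders $l\ge2$ contribute $O(h)$ to $V$. The first order contributes $(n/N)\operatorname{cov}(\varphi)+O(1/n)$, where by (2)
$$
\varphi=H^{-1}z\,\omega(z)\{Y-g(z^T\beta)\}.
$$
Let $\varphi_0=\mathcal I^{-1}z\{Y-g(z^T\beta)\}$. Since $E\varphi\varphi_0^T=\mathcal I^{-1}$,
$$
\operatorname{cov}(\varphi)=\mathcal I^{-1}+\operatorname{cov}(\varphi-\varphi_0).
$$
The last matrix has norm at most $C|\delta^*|^2\le C\sqrt h$. This proves (i). In particular, the eigenvalues of $V$ lie in $[1/C,C]$.

*Proof of (ii).* It suffices to consider an arbitrary sequence of models, pilot outcomes and unit vectors. By (A.8), we may restrict attention to finitely many orders and take $t=1$. Constants may now depend on those orders and on the order of the moment considered.

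By Lemma A.2, trees with $\nu^*\ge1$ contribute $o(1)$ in $L^2$, both to $S_l$ and to $R_{ll'}$. Every remaining tree is either all black, or has as its only white vertex a root with two children. Integrating out such a root joins its children by an edge with the matrix
$$
\Gamma^TE\{(v^T\Gamma z)\rho_2zz^T\}\Gamma,
$$
whose operator norm is bounded. Thus every remaining kernel is a product $\Lambda$ over a tree with $l$ vertices and $l-1$ edges. As in (A.4), each of its fixed $L^p$ norms is $O(n^{(l-1)/2})$.

Let $S_l^\circ$ be the resulting version of $S_l$. It is a sum of canonical kernels over the $l$-sets of observations that meet each fold at most once, with a coefficient of order $n^{1/2-l}$. Expand a mixed moment $E\prod_{k=1}^mS^\circ_{l_k}$, and put $s=\sum l_k$. Each term is indexed by $m$ sets of observations and is $O(n^{-s/2})$.

A term vanishes if some observation belongs to exactly one set. Of the others, only $O(n^{(s-1)/2})$ have an observation in three or more sets, and their sum is $o(1)$. This leaves $O(n^{s/2})$ terms in which every observation belongs to exactly two sets.

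Suppose the sets in such a term are not equal in pairs. Then some set shares observations with two different sets. Any tree on it has an edge whose endpoints are shared with different sets, and no other tree in the product can contain that edge. Expanding the canonical projections replaces some arguments by independent copies, which cannot create a parallel edge. Lemma A.3, with $\mathcal A$ and $\mathcal B$ the two endpoints, improves the bound on the term to $O(n^{-(s+1)/2})$. These terms also sum to $o(1)$.

In all remaining terms the sets are equal in pairs, and different pairs are disjoint. The expectation factorizes over the pairs. Dropping the disjointness restriction changes the number of terms by a relative $O(1/n)$. Hence every mixed moment agrees, up to $o(1)$, with the Gaussian pairing formula. The method of moments, (A.8) and part (i) prove (ii).

*Proof of (iii).* By (A.8), the terms in (A.7) with $\max(l,l')>k$ have total $L^1$ norm $O(2^{-k})$. Fix $l,l'$, and make the same reduction to $S_l^\circ$ and $R^\circ_{ll'}$. Let $X$ be the part of $S_l^\circ(v)S_{l'}^\circ(v')$ in which the two sets of observations meet a common fold. Since $(G)_{l+l'}/\{(G)_l(G)_{l'}\}=1+O(1/G)$,
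$$
\|S_l^\circ(v)S_{l'}^\circ(v')-R^\circ_{ll'}-X\|_2=O(1/G).
$$

Expand $EX^2$ as above. It involves four sets, where sets 1 and 2 meet a common fold, and so do sets 3 and 4. Only pairings survive. The pairing $(12)(34)$ gives $(EX)^2+o(1)$. Each of the other two has $O(n^{l+l'}/G)$ terms of size $O(n^{-l-l'})$. Thus $\operatorname{var}X\to0$.

Finally, $EX=ES_l(v)S_{l'}(v')+o(1)$, and $\sum_{l,l'}ES_l(v)S_{l'}(v')=v^TVv'$. Let $n\to\infty$ and then $k\to\infty$. ∎

**Proof of Theorem 4.2.** Positive rescaling of $z(x)$ changes neither coverage nor $\kappa$, so assume $|z(x)|=1$. Then
$$
\sup_x|z^T(\hat V-V)z|\le|z(0)^T(\hat V-V)z(0)|+2\int_0^1|\dot z^T(\hat V-V)z|\,dx .
$$
By Theorem 4.1(iii), the right side tends to zero in mean.

Let $\epsilon(x)$ be the sum of the absolute entries of $\hat V-V$ in the directions $z$ and $\dot z/|\dot z|$. When the preceding supremum is small, the integrands of $\kappa(\hat V)$ and $\kappa(V)$ differ by at most $C|\dot z|\{\epsilon(x)+\epsilon(x)^{1/2}\}$. By (iii) again, $\kappa(\hat V)-\kappa(V)=o_p(1)$. Hence $c(\hat V)-c(V)=o_p(1)$.

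Put $S=\sqrt n(\tilde\beta-\beta)$, and divide the curve into $m$ arcs of length at most $L/m$. The oscillation of $z(x)^TS$ on an arc is at most the integral of $|\dot z^TS|$ over it, which has second moment at most $C/m^2$. The largest oscillation thus has second moment at most $C/m$. The same holds with $Z$ in place of $S$. Also $(z^TVz)^{-1/2}$ varies by at most $C/m$ on an arc.

Theorem 4.1(ii) and the Cramér–Wold device give the joint Gaussian approximation at the endpoints of the arcs. Letting $n\to\infty$ and then $m\to\infty$ shows that the laws of $\sup|z^TS|/(z^TVz)^{1/2}$ and $\sup|W|$ have Lévy distance tending to zero.

For a centered separable Gaussian process of unit variance, Chernozhukov, Chetverikov and Kato (2014) prove
$$
\operatorname{pr}\{|\sup|W|-c|\le\epsilon\}\le4\epsilon\,(1+E\sup|W|).
$$
Here $E\sup|W|\le C$, so the asserted equality follows. Rice's formula gives $\kappa(V)e^{-c^2/2}/(2\pi)$ for the expected number of upcrossings of $c$ by $W$. Therefore $\operatorname{pr}\{\sup|W|>c\}$ is at most the right side of (5), which gives the inequality.

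By Theorem 4.1(i), $V$ lies between $(1\pm C\sqrt h)\mathcal I^{-1}$. The corresponding quadratic forms, Gram determinants and lengths $\kappa$ agree up to factors $1+O(\sqrt h)$. The solution of (5) is bounded below and is Lipschitz in $\kappa$ on bounded sets. This proves the statement about width. ∎

**Proof of Proposition 4.3.** Write $\beta=(\theta,\gamma)$ and $z_i=(\xi_i,u_i)$, with $\theta$ and $\xi_i$ scalar. Draw $\gamma$ from $N(0,\mathrm{Id}/q)$. Let $Q_\tau$ be the marginal law of the data when $\theta=\tau/\sqrt n$, for $0\le\tau\le1$. In probability, $|\gamma|\to1$ and $(\mathcal I^{-1})_{11}\to1/\iota$, where $\iota=Eg'(\xi_1)$.

If the estimator existed, $\sqrt n\hat\theta$ would converge to $N(\tau,1/\iota)$ under $Q_\tau$. Data processing and weak lower semicontinuity of the $\chi^2$ divergence would give

$$
\liminf\chi^2(Q_\tau,Q_0)\ge e^{\iota\tau^2}-1\ge\iota\tau^2. \tag{A.9}
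$$

Work under $\theta=0$, and put $p_i=g(u_i^T\gamma)$. The likelihood ratio given $\gamma$ is $\prod_i(1+\ell_i)$, where
$$
\ell_i=(Y_i-p_i)\frac{g(u_i^T\gamma+\theta\xi_i)-p_i}{p_i(1-p_i)} .
$$
Given $\gamma$, the $\ell_i$ are independent and centered. Since $|g''(\eta+y)|\le g'(\eta)e^{|y|}$, we have $\|\ell_i-\theta\xi_i(Y_i-p_i)\|_2\le C\theta^2$, uniformly in $\gamma$. Expanding the product into orthogonal terms shows that it equals $1+\theta\sum_i\xi_i(Y_i-p_i)$ up to $C\tau^2$ in $L^2$.

Now condition on the data. Under $Q_0$ the $\xi_i$ are independent of everything else, so

$$
\chi^2(Q_\tau,Q_0)^{1/2}\le\tau\{\iota+o(1)-E\operatorname{var}(p_1\mid\text{data})\}^{1/2}+C\tau^2. \tag{A.10}
$$

Write the posterior density of $\gamma$ as $e^{-U}$. With probability tending to one, $\nabla^2U\le Cn\,\mathrm{Id}$ everywhere and $|u_1|^2\ge q/2$. Let $\partial$ denote differentiation along $u_1/|u_1|$. Integration by parts under the posterior gives $\operatorname{cov}(p_1,\partial U)=E\,\partial p_1$ and $\operatorname{var}(\partial U)=E\,\partial^2U$. On the same event, therefore,
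$$
\operatorname{var}(p_1\mid\text{data})\ge\frac{q}{Cn}\big[E\{g'(u_1^T\gamma)\mid\text{data}\}\big]^2 .
$$
By Jensen's inequality, $\liminf E\operatorname{var}(p_1\mid\text{data})\ge\epsilon\iota^2/C>0$. For small $\tau$, (A.10) contradicts (A.9). ∎
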